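# A Short Proof of Pareto-Stationary Convergence for the Multi-Objective Weighted-Chebyshev Actor-Critic Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hairi et al. state a finite-time Pareto-stationarity bound for MOCHA, a weighted-Chebyshev actor-critic method for multi-objective reinforcement learning (MORL). We give a short, self-contained proof built on one entrywise inequality between consecutive weight vectors. This inequality controls both the drift of the weights and their correlation with the gradient noise. The proof covers every momentum sequence and every positive preference vector, with the stated actor step size and the stated rates. Read literally, the original statement is false. The weights that certify stationarity must include the preference vector, and the actor's samples must match the discounted visitation measure. We prove the theorem with these two corrections and show by counterexamples that both are needed.

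## I. Introduction

A recommender system that values both watch time and user satisfaction can rarely maximize the two at once. MORL models such problems with a vector of returns $\mathbf J(\theta)=(J^1(\theta),\dots,J^M(\theta))$. Because the returns are non-concave in the policy parameter $\theta$, the usual target is a Pareto-stationary policy, at which some convex combination of the gradients vanishes.

The MOCHA algorithm of Hairi et al. [1] steers toward such a policy using a preference vector $p$. It maintains weights $\lambda_t$, updated with momentum coefficients $\eta_t$, and combines the estimated gradients with the entrywise product $p\odot\lambda_t$. The main theorem [1, Theorem 3] asserts that after $T$ rounds with actor batch size $B$,

$$
\mathbb E\|\nabla\mathbf J(\theta_{\hat T})\lambda_{\hat T}\|^2\le
\mathcal O\Big(\frac1T\Big(1+\frac{2\sum_t\eta_t}{p_{\min}^2}\Big)\Big)+\mathcal O\Big(\frac1B\Big)+\mathcal O(\varepsilon_w)+\mathcal O(\zeta_{\rm approx}).\tag{1}
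$$

Here $\hat T$ is a uniformly random round, $\varepsilon_w$ is the critics' mean-square error, and $\zeta_{\rm approx}$ is their approximation error.

In this paper, we work with the normalized weights $q_t=p\odot\lambda_t/\langle p,\lambda_t\rangle$. In round $t$, the entries of $q_t$ gain total mass at most $\eta_t/p_{\min}$. This observation has three uses:

1. It makes a nonnegative regret potential telescope along every sample path.
2. It replaces $q_t$ by $q_{t-1}$, which is fixed before the current batch is drawn.
3. It gives a deterministic envelope for the weights on the critic errors.

The proof needs no optimality condition for MOCHA's quadratic program, no analysis of the temporal-difference (TD) recursion, and no restriction on the critic step size.

**Main Challenges:** The weights are computed from the same samples as the gradients, so they cannot be taken out of an expectation. In addition, (1) needs two corrections.

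- *The left side must use $q_{\hat T}$ in place of $\lambda_{\hat T}$.* Both are probability vectors, so the conclusion about Pareto stationarity is unchanged.
- *The actor must sample the measure in the policy gradient formula.* This is the premise from which [1] derives its actor, but an uninterrupted trajectory need not satisfy it.

Our theorem covers two samplers at once. For uninterrupted trajectories, it assumes the customary uniform mixing and has an explicit mismatch term, which is zero under that premise. For trajectories with restarts, it has no extra term and uses only the three assumptions of [1].

## II. Related Work

MOCHA combines multiple-gradient descent [5] with the weighted-Chebyshev formulation of [6]. The arXiv version of [1] contains no proof of (1). The closest proof we know is that of Zhou et al. [2] for MOAC, which corresponds to $p=\mathbf 1$. It extends the single-objective analysis of Xu, Wang and Liang [3]. From these works we take the use of the smoothness inequality, the splitting of the gradient error, and the variance estimate for Markovian batches.

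That averaging the weights reduces their correlation with the noise is an idea of S. Zhou et al. [4]. We also recall the normalization $q_t$ from a longer submitted version of [1], which we could not consult, and we claim no novelty for it. Our simplification is the one-sided entrywise comparison (8). It replaces the usual variation estimate and summation by parts for the weights, and makes a separate weight–noise covariance estimate unnecessary.

Chen [7] recently gave a short analysis of stochastic multi-gradient descent with exact minimum-norm weights. It relies on a common-descent property that MOCHA's averaged weights need not have.

The bias caused by undiscounted state sampling is well known [8], [9]. Restarting is the remedy used in [10], [3]. We add importance weights so that one batch serves all discount factors.

## III. MORL Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm and $\Delta_M$ for the probability simplex. Inequalities between vectors are entrywise.

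**1) Multi-Objective Markov Decision Process:** The state and action spaces $\mathcal S,\mathcal A$ are finite, the transition kernel is $P$, and the initial distribution is $\xi$. Objective $i\in[M]$ has reward $r^i(s,a)\in[0,r_{\max}]$ and discount factor $\gamma^i\in(0,1)$. Put
$$\bar\gamma=\max_i\gamma^i,\qquad R=\frac{r_{\max}}{1-\bar\gamma}.$$
The policy $\pi_\theta$ is continuously differentiable in $\theta\in\mathbb R^d$, with score $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$. It induces a state transition matrix $P_\theta$ and mean rewards $r^i_\theta\in\mathbb R^{\mathcal S}$.

**Assumption 1.** Each $P_\theta$ is irreducible and aperiodic.

Let $\mu_\theta>0$ denote its stationary distribution.

**2) Learning Objective and Pareto Stationarity:** Let $V^i_\theta=(I-\gamma^iP_\theta)^{-1}r^i_\theta$. For a trajectory with $s_1\sim\xi$, define
$$J^i(\theta)=\mathbb E\sum_{k\ge1}(\gamma^i)^k r^i(s_k,a_k)=\gamma^i\xi^\top V^i_\theta .$$
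Both $V^i_\theta$ and $J^i$ take values in $[0,R]$. The matrix $\nabla\mathbf J$ has columns $\nabla J^i$.

**Definition 1.** A parameter $\theta$ is $\epsilon$-Pareto stationary if $\|\nabla\mathbf J(\theta)q\|^2\le\epsilon$ for some $q\in\Delta_M$.

## IV. MOCHA: Algorithm and Theoretical Results

Sections IV-A and IV-B set up the algorithm. Section IV-C states the theorem, and Section IV-D proves it.

### A. Preliminaries

**1) Policy Gradient:** For $v\in\mathbb R^{\mathcal S}$, let $\delta^i_v(s,a,s')=r^i(s,a)+\gamma^iv(s')-v(s)$. Write $V=V^i_\theta$. Differentiating the Bellman equation and using $\mathbb E[\psi_\theta\mid s]=0$ gives
$$\nabla V(s)=\mathbb E[\psi_\theta\delta^i_V\mid s]+\gamma^i\sum_{s'}P_\theta(s,s')\nabla V(s').$$
Iterating yields the policy gradient formula of [11]:
$$\nabla J^i(\theta)=\sum_{k\ge1}(\gamma^i)^k\,\mathbb E\big[\psi_\theta(s_k,a_k)\,\delta^i_V(s_k,a_k,s_{k+1})\big].\tag{2}$$

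**2) Function Approximation:** The critics use a feature matrix $\Phi$ with rows $\phi(s)^\top$.

**Assumption 2.** $\Phi$ has full column rank, and $\|\phi(s)\|\le1$ for all $s$.

The TD fixed point $v=\Phi w^{i,*}_\theta$ is defined by
$$\langle u,\;r^i_\theta-(I-\gamma^iP_\theta)v\rangle_{\mu_\theta}=0\qquad\text{for all }u\in\operatorname{range}\Phi.\tag{3}$$
By Jensen's inequality, $P_\theta$ is non-expansive on $L^2(\mu_\theta)$, so
$$\langle u,(I-\gamma^iP_\theta)u\rangle_{\mu_\theta}\ge(1-\bar\gamma)\|u\|_{\mu_\theta}^2.\tag{4}$$
Hence (3) has a unique solution [12].

In [2], an additional eigenvalue assumption bounds these solutions uniformly. Since [1] does not make that assumption, we show that it is unnecessary. For discount zero, the next lemma is the classical bound for weighted least squares [13].

**Lemma 1.** There is a finite $W$, depending only on $\Phi$, $r_{\max}$ and $\bar\gamma$, such that $\|\Phi w^{i,*}_\theta\|_\infty\le W$ for all $i,\theta$.

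*Proof.* Suppose that solutions $v_n$ of (3) are unbounded, for irreducible matrices $P_n$ with stationary laws $\mu_n$, rewards $r_n\in[0,r_{\max}]^{\mathcal S}$, and discounts $\gamma_n\le\bar\gamma$. Along a subsequence, $v_n$ is bounded on a set $U\ne\mathcal S$ and $|v_n(s)|\to\infty$ off $U$.

The restriction map from $\operatorname{range}\Phi$ to $\mathbb R^U$ has a linear right inverse on its image. So $v_n=u_n+\bar v_n$, with both summands in $\operatorname{range}\Phi$, with $\bar v_n$ bounded, and with $u_n=0$ on $U$. By (4) and (3), for some constant $\kappa$,
$$(1-\bar\gamma)\sum_s\mu_n(s)u_n(s)^2\le\langle u_n,\;r_n-(I-\gamma_nP_n)\bar v_n\rangle_{\mu_n}\le\kappa\sum_s\mu_n(s)|u_n(s)|.$$
This is impossible once $(1-\bar\gamma)|u_n(s)|>\kappa$ for every $s\notin U$. ∎

### B. The MOCHA Algorithm Framework

Fix $\theta_1$, $\lambda_0\in\Delta_M$, numbers $\eta_t\in[0,1]$, and $p\in(0,1]^M$ with smallest entry $p_{\min}$. This includes every positive $p\in\Delta_M$, as well as $p=\mathbf 1$. Each round $t=1,\dots,T$ has two steps.

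**Step 1) Critic:** For each objective, run $N$ mini-batch TD updates under $\pi_{\theta_t}$,
$$w^i\leftarrow w^i+\frac\beta D\sum_{l=1}^D\delta^i_{\Phi w^i}(s_l,a_l,s_{l+1})\,\phi(s_l).$$
Call the result $w^i_t$, and put $w^{i,*}_t=w^{i,*}_{\theta_t}$.

**Step 2) Actor:** Draw $B$ transitions $z_l=(s_l,a_l,s_l')$, with $a_l\sim\pi_{\theta_t}(\cdot|s_l)$ and $s'_l\sim P(\cdot|s_l,a_l)$. With sample weights $\omega^i$ specified below, form the ascent directions
$$g^i_t=\frac1B\sum_{l=1}^B\omega^i(z_l)\,\psi_{\theta_t}(s_l,a_l)\,\delta^i_{\Phi w_t^i}(z_l).$$
Obtain $\hat\lambda_t$ from the weighted-Chebyshev quadratic program of [1], and set
$$\lambda_t=(1-\eta_t)\lambda_{t-1}+\eta_t\hat\lambda_t,\qquad\theta_{t+1}=\theta_t+\alpha\sum_ip_i\lambda_t^ig^i_t.\tag{5}$$
We use only that $\hat\lambda_t\in\Delta_M$. It may depend on all data seen so far. The output is $\theta_{\hat T}$, with $\hat T$ independent and uniform on $[T]$.

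The actor's batch starts from an arbitrary state and proceeds in one of two ways.

- *Plain sampling,* as printed in [1]: $s_{l+1}=s'_l$ and $\omega^i=1$.
- *Restart sampling:* $z_l$ also carries a counter $k_l$, with $k_1=1$. With probability $\bar\gamma$, set $s_{l+1}=s_l'$ and $k_{l+1}=k_l+1$. Otherwise draw $s_{l+1}\sim\xi$ and set $k_{l+1}=1$. The weight is $\omega^i(z_l)=(\gamma^i)^{k_l}/\big((1-\bar\gamma)\bar\gamma^{k_l-1}\big)$.

In both cases $0\le\omega^i\le1/(1-\bar\gamma)$, and $(z_l)$ is a Markov chain with kernel $Q_\theta$ and stationary law $\nu_\theta$. The $s$-marginal $d_\theta$ of $\nu_\theta$ equals $d_\theta P_\theta$ in the first case and $(1-\bar\gamma)\xi+\bar\gamma d_\theta P_\theta$ in the second. Thus
$$\bar\gamma\,d_\theta P_\theta\le d_\theta.\tag{6}$$
Define the sampler's mixing constant and mismatch by
$$\tau=\sup_\theta\sum_{k\ge0}\sup_z\|Q_\theta^k(z,\cdot)-\nu_\theta\|_{\rm TV},\qquad
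\zeta_{\rm dist}=\sup_{i,\theta}\big\|\mathbb E_{\nu_\theta}[\omega^i\psi_\theta\delta^i_{V^i_\theta}]-\nabla J^i(\theta)\big\|^2 .$$
For plain sampling, $\tau<\infty$ is the uniform form of Assumption 1 (compare [3, Assumption 2]). The condition $\zeta_{\rm dist}=0$ says that the gradient formula in [1, Lemma 2] holds for the law actually sampled. For restart sampling, both properties are automatic.

**Lemma 2.** Restart sampling has $\tau\le1/(1-\bar\gamma)$ and $\zeta_{\rm dist}=0$.

*Proof.* Couple two copies so that they restart together and agree from then on. They differ after $k$ steps with probability at most $\bar\gamma^k$, which bounds $\tau$. Under $\nu_\theta$, the counter equals $k$ with probability $(1-\bar\gamma)\bar\gamma^{k-1}$, and the transition is then distributed as the $k$-th transition from $\xi$. Multiplying by $\omega^i$ and summing over $k$ gives (2). ∎

### C. Theoretical Performance of MOCHA

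**Assumption 3.** $\|\psi_\theta(s,a)\|\le C$ for all $\theta,s,a$, and each $\nabla J^i$ is $L$-Lipschitz.

The two critic errors are
$$\varepsilon_w=\max_{i,t}\mathbb E\|w^i_t-w^{i,*}_t\|^2,\qquad
\zeta_{\rm approx}=\sup_{i,\theta}\mathbb E_{s\sim d_\theta}\big|V^i_\theta(s)-\phi(s)^\top w^{i,*}_\theta\big|^2 .$$
We also write
$$c_t=\langle p,\lambda_t\rangle,\quad q_t=\frac{p\odot\lambda_t}{c_t}\in\Delta_M,\quad H=\sum_{t=1}^T\eta_t,\quad\bar C=\frac C{1-\bar\gamma},\quad G=\bar C(R+2W).$$

**Theorem 3.** Let Assumptions 1–3 hold and let $\alpha=1/(3L)$. For either sampler, and for any $\beta$, $\{\eta_t\}$ and $p$,
$$
\begin{aligned}
\mathbb E\|\nabla\mathbf J(\theta_{\hat T})q_{\hat T}\|^2\le{}&\frac{6LR}T\Big(\frac1{c_0}+\frac{2H}{p_{\min}^2}\Big)+\frac{8G^2H}{Tp_{\min}}+\frac{48G^2\tau}B\\
&+8\bar C^2K\varepsilon_w+24\bar C^2\zeta_{\rm approx}+6\zeta_{\rm dist},
\end{aligned}\tag{7}
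$$
where $K=\min\{M,\;1+\|p\|_1H/p_{\min}\}$.

If $\varepsilon_w$ is instead an almost-sure bound on the mean-square critic errors conditional on the earlier rounds, then (7) also holds with $K=1+\|p\|_1H/(Tp_{\min})$.

When $\tau<\infty$ and $\zeta_{\rm dist}=0$, the right side of (7) has exactly the form (1), because $1/p_{\min}\le1/p_{\min}^2$. The number $c_0$ is fixed by the initialization, which [1] leaves unspecified. For $p\in\Delta_M$ and uniform $\lambda_0$ it equals $1/M$, and the hidden constants are then independent of $p$, $\{\eta_t\}$, $T$ and $B$. For $p=\mathbf 1$, we have $c_0=1$ and $q_t=\lambda_t$.

Apart from $p_{\min}$, the number of objectives enters only through $c_0$ and $K$. Section V shows that $1/c_0$ cannot be removed. Under the momentum schedule of [1], $K$ is bounded by an absolute constant.

**Corollary 4.** Suppose also that $\tau<\infty$, $\zeta_{\rm dist}=0$ and $p\in\Delta_M$. Take $\eta_t=p_{\min}^2/t^2$, $T=\Theta(1/(c_0\epsilon))$ and $B=\Theta(1/\epsilon)$. If $\varepsilon_w=\mathcal O(\epsilon)$, then
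$$\mathbb E\|\nabla\mathbf J(\theta_{\hat T})q_{\hat T}\|^2\le\mathcal O(\epsilon)+\mathcal O(\zeta_{\rm approx}),$$
with constants independent of $M$ and $p$.

*Proof.* Here $H\le2p_{\min}^2$ and $K\le3$. Substitute into (7). ∎

The algorithm uses $T(B+ND)$ samples. By [3, Theorem 1], mini-batch TD with a small constant $\beta$, $N=\Theta(\log(1/\epsilon))$ and $D=\Theta(1/\epsilon)$ reaches mean-square error $\epsilon$, provided that $P_\theta$ mixes geometrically and the mean TD matrix is negative definite. When those two properties are uniform in $\theta$, the total for fixed $c_0$ is $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$, as in [1]. Theorem 3 does not use this result.

### D. Proof of Theorem 3

**Step 1) The Weight Inequality:** We have $p_{\min}\le c_t\le1$. By (5), $c_t\ge(1-\eta_t)c_{t-1}$, that is, $(1-\eta_t)/c_t\le1/c_{t-1}$. Therefore
$$q_t\le q_{t-1}+\frac{\eta_t}{p_{\min}}\,p\odot\hat\lambda_t,\qquad\frac1{c_t}\le\frac1{c_{t-1}}+\frac{\eta_t}{p_{\min}}.\tag{8}$$
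The entries of $p\odot\hat\lambda_t$ sum to at most one. So every vector $x\in[0,X]^M$, random or not, satisfies
$$q_t^\top x\le q_{t-1}^\top x+\frac{X\eta_t}{p_{\min}}.\tag{9}$$

**Step 2) Pathwise Descent of the Regret:** Put
$$\rho_t=R\mathbf 1-\mathbf J(\theta_t)\in[0,R]^M,\qquad y_t=\nabla\mathbf J(\theta_t)q_t,\qquad g_t=\sum_iq^i_tg^i_t.$$
Then $\theta_{t+1}=\theta_t+\alpha c_tg_t$, and $\alpha c_tL\le1$. The function $\theta\mapsto q_t^\top\mathbf J(\theta)$ is $L$-smooth, so
$$\frac{q_t^\top(\rho_t-\rho_{t+1})}{c_t}\ge\alpha\langle y_t,g_t\rangle-\frac\alpha2\|g_t\|^2=\frac\alpha2\big(\|y_t\|^2-\|g_t-y_t\|^2\big).$$
Define the potential $\Psi_t=q_{t-1}^\top\rho_t/c_{t-1}\ge0$. By (9) and then (8),
$$\frac{q_t^\top\rho_t}{c_t}\le\frac{q_{t-1}^\top\rho_t}{c_t}+\frac{R\eta_t}{p_{\min}^2}\le\Psi_t+\frac{2R\eta_t}{p_{\min}^2}.$$
Together these give
$$\frac\alpha2\big(\|y_t\|^2-\|g_t-y_t\|^2\big)\le\Psi_t-\Psi_{t+1}+\frac{2R\eta_t}{p_{\min}^2}.$$
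Sum over $t$. Using $\Psi_1\le R/c_0$, $2/\alpha=6L$ and the convexity of $\|\cdot\|^2$, we obtain
$$\sum_{t=1}^T\|y_t\|^2\le6LR\Big(\frac1{c_0}+\frac{2H}{p_{\min}^2}\Big)+\sum_{t=1}^T\sum_iq^i_t\,\|g^i_t-\nabla J^i(\theta_t)\|^2.\tag{10}$$

**Step 3) The Error for One Objective:** Fix $i$ and $t$. Condition on the history $\mathcal F_{t-1}$ of the earlier rounds, which determines $\theta=\theta_t$. Write $V=V^i_\theta$, $v^*=\Phi w^{i,*}_t$, $\nu=\nu_\theta$ and $f_v=\omega^i\psi_\theta\delta^i_v$. For any $v,h\in\mathbb R^{\mathcal S}$,
$$\|f_{v+h}(z)-f_v(z)\|\le\bar C\big(\bar\gamma|h(s')|+|h(s)|\big).\tag{11}$$
Let $n^i_t=\frac1B\sum_lf_{v^*}(z_l)-\nabla J^i(\theta)$ be the error that a fully trained critic would leave. Taking $h=\Phi(w_t^i-w_t^{i,*})$ in (11) gives
$$\|g^i_t-\nabla J^i(\theta)\|^2\le2\|n^i_t\|^2+8\bar C^2\|w^i_t-w^{i,*}_t\|^2.\tag{12}$$
Lemma 1 gives $\|f_{v^*}\|\le G$. Since $|\delta^i_V|\le R$, formula (2) gives $\|\nabla J^i\|\le G$. Hence $\|n^i_t\|\le2G$.

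With $\bar f=f_{v^*}-\mathbb E_\nu f_{v^*}$, decompose
$$n^i_t=\frac1B\sum_l\bar f(z_l)+\mathbb E_\nu[f_{v^*}-f_V]+\big(\mathbb E_\nu f_V-\nabla J^i(\theta)\big).$$
The third term has squared norm at most $\zeta_{\rm dist}$. By (11) and (6), the second has norm at most $2\bar C\,\mathbb E_{d_\theta}|v^*-V|\le2\bar C\sqrt{\zeta_{\rm approx}}$. For the first, conditioning on $z_l$ shows that
$$\big|\mathbb E\langle\bar f(z_l),\bar f(z_{l+k})\rangle\big|\le4G^2\sup_z\|Q_\theta^k(z,\cdot)-\nu\|_{\rm TV}\qquad(k\ge0).$$
Expanding the square, its second moment is at most $8G^2\tau/B$. Thus
$$\mathbb E\big[\|n^i_t\|^2\mid\mathcal F_{t-1}\big]\le\sigma^2:=\frac{24G^2\tau}B+12\bar C^2\zeta_{\rm approx}+3\zeta_{\rm dist}.\tag{13}$$

**Step 4) Averaging over the Objectives:** Apply (9) to $x_i=\|n^i_t\|^2\le4G^2$. Since $q_{t-1}$ is $\mathcal F_{t-1}$-measurable, (13) gives
$$\mathbb E\sum_iq^i_t\|n^i_t\|^2\le\sigma^2+\frac{4G^2\eta_t}{p_{\min}}.\tag{14}$$
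Next, $q_t\le\mathbf 1$, and iterating (8) gives $q_t\le q_0+(H/p_{\min})p$. Both envelopes are deterministic, so
$$\mathbb E\sum_iq^i_t\|w^i_t-w^{i,*}_t\|^2\le K\varepsilon_w.\tag{15}$$
Take expectations in (10), insert (12), (14) and (15), and divide by $T$. This is (7).

If $\varepsilon_w$ bounds the conditional errors, use instead the $\mathcal F_{t-1}$-measurable envelope $q_t\le q_{t-1}+(\eta_t/p_{\min})p$. Then (15) holds with $1+\|p\|_1\eta_t/p_{\min}$ in place of $K$, and averaging over $t$ proves the last claim. ∎

## V. Counterexamples to the Literal Statement

All three examples use plain sampling, actions $\{0,1\}$, discount $1/2$, $\eta_t=0$ and tabular features. The policy is $\pi_\theta(1|s)=x:=1/(1+e^{-\theta})$ in every state. Assumptions 1–3 hold, $\tau\le2$, and $\zeta_{\rm approx}=0$.

**1) The Weights $\lambda_t$ Do Not Certify Stationarity:** Take one state and rewards $r^1=a$, $r^2=(1-a)/2$. Then $\mathbf J=(x,(1-x)/2)$ and $\zeta_{\rm dist}=0$. Let $p=(\frac13,\frac23)$, $\lambda_0=(\frac12,\frac12)$ and $\theta_1=0$. Initialize the critics at their exact values $(1,\frac12)$.

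Every sample satisfies $\delta^1+2\delta^2=1-(w^1+2w^2)/2$. This is zero initially, and the TD updates keep it zero. Hence $g^1_t+2g^2_t=0$, so $\theta_t=0$ and
$$\|\nabla\mathbf J(\theta_t)\lambda_t\|^2=1/256\qquad\text{for all }t.$$
With $N=1$, the right side of (1) tends to zero as $B,D\to\infty$ and then $T\to\infty$. So (1) fails, whereas $\nabla\mathbf J(\theta_t)q_t=0$.

**2) The Mismatch Term Cannot Be Dropped for Plain Sampling:** Take $M=1$, $p=1$, states $\{0,1\}$ and initial state $0$. The next state is $s'=a$, and the reward is $1$ at $(s,a)=(0,1)$ and $0$ elsewhere. The Bellman equation gives $V(0)=2x-x^2$ and $V(1)=x-x^2$. Consequently,
$$J'(\theta)=x(1-x)^2,\qquad\mathbb E_{\nu_\theta}[\psi_\theta\delta_V]=x(1-x)\big(1-\tfrac32x\big).$$
Start at $x=2/3$ with the exact critic, and take $N=1$. At this point both the mean actor update and the mean critic update vanish.

Fix $T$ and let $B,D\to\infty$. The iterates are bounded independently of $B$ and $D$, and the mean updates are continuous. The sampling errors tend to zero by the covariance estimate in Step 3. By induction on $t\le T$, the pair $(\theta_t,w_t)$ converges in probability to its initial value. Therefore $\varepsilon_w\to0$, while $\mathbb E|J'(\theta_{\hat T})|^2\to(2/27)^2$. This contradicts (1) for large $T$.

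**3) The Factor $1/c_0$ Is Needed:** Take one state, $M$ identical rewards $r^i=a$, uniform $p$, and $\theta_1=0$. Then $c_t=1/M$ and $\zeta_{\rm dist}=0$. For $\beta\le1$, critics initialized in $[0,2]$ stay there, so $|g^i_t|\le1$. Thus $|\theta_t|\le\alpha$ for all $t\le T:=M$.

The squared gradient is therefore bounded below by a positive constant independent of $M$. Letting $B,N,D\to\infty$ removes the other error terms, so the coefficient of $1/T$ must be at least of order $M=1/c_0$. In particular, the independence of $M$ noted in [1] cannot hold for this term when $p\in\Delta_M$.

## VI. Conclusion

We proved the finite-time Pareto-stationarity bound for MOCHA, with explicit rates, after two necessary corrections to its statement. The multi-objective part of the argument reduces to the entrywise inequality (8). The rest is one smoothness inequality and a single-objective error estimate. Since the proof uses only $\hat\lambda_t\in\Delta_M$, it applies to any other rule for proposing the weights.

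## References

[1] F. Hairi et al., "Enabling Pareto-stationarity exploration in multi-objective reinforcement learning: A multi-objective weighted-Chebyshev actor-critic approach," arXiv:2507.21397, 2025.

[2] T. Zhou, F. Hairi, H. Yang, J. Liu, T. Tong, F. Yang, M. Momma, and Y. Gao, "Finite-time convergence and sample complexity of actor-critic multi-objective reinforcement learning," *ICML*, 2024. arXiv:2405.03082.

[3] T. Xu, Z. Wang, and Y. Liang, "Improving sample complexity bounds for (natural) actor-critic algorithms," *NeurIPS*, 2020. arXiv:2004.12956.

[4] S. Zhou, W. Zhang, J. Jiang, W. Zhong, J. Gu, and W. Zhu, "On the convergence of stochastic multi-objective gradient manipulation and beyond," *NeurIPS*, 2022.

[5] J.-A. Désidéri, "Multiple-gradient descent algorithm (MGDA) for multiobjective optimization," *Comptes Rendus Mathématique*, vol. 350, 2012.

[6] M. Momma, C. Dong, and J. Liu, "A multi-objective/multi-task learning framework induced by Pareto stationarity," *ICML*, 2022.

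[7] L. Chen, "Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI," arXiv:2607.18174, 2026.

[8] C. Nota and P. S. Thomas, "Is the policy gradient a gradient?" *AAMAS*, 2020. arXiv:1906.07073.

[9] W. Wang, X. Zhou, J. He, and X. Duan, "Analysis of on-policy policy gradient methods under the distribution mismatch," arXiv:2503.22244, 2025.

[10] V. R. Konda, *Actor-Critic Algorithms*, Ph.D. thesis, MIT, 2002.

[11] R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour, "Policy gradient methods for reinforcement learning with function approximation," *NIPS*, 1999.

[12] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Transactions on Automatic Control*, vol. 42, 1997.

[13] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra and its Applications*, vol. 112, 1989.
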